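# Inductive Learning and Equilibrium under Congestion: Counterexamples and a Restricted Convergence Theorem for the El Farol Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zambrano (2004) claims that in Arthur's El Farol model the empirical distribution of attendance converges to the set of Nash equilibrium distributions of a prediction game. I show that the claim is false for every discount factor $\lambda\in(0,1)$, so it has no proof at full strength. I then give a short, elementary proof of a restricted version. Suppose that each agent holds all lookup tables on a common partition of histories, with entries from a menu containing 59 and 60. Suppose also that agents score these tables with fixed private biases, the sixtieth largest being well separated from its neighbors. Then the empirical distribution converges to a mixed Nash distribution if errors are not discounted, and it comes within $O(1-\lambda)$ of that distribution if they are. Here, as in Zambrano's proofs, players take total attendance as given.

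## 1. Introduction

This paper concerns the long run of the El Farol problem of Arthur (1994), in which one hundred agents rely on the predictors that have served them best to decide whether to visit a congestible bar. The main result of Zambrano (2004), obtained by combining his Theorems 1–3, is that the empirical distribution of attendance converges to the set of Nash equilibrium distributions of an associated game. His argument passes through fictitious play, regret, and correlated equilibrium.

A simpler proof would be worth having, because the result would explain both why attendance centers on the threshold and why it keeps fluctuating. No such proof can be given, however, because **the result is false as stated**. Under its hypotheses attendance can stay at 50 forever, or it can divide its time equally between 0 and 100 (Theorem 1).

What I prove in its place is narrower. Theorem 2 requires the agents to hold complete sets of lookup tables on a common partition of histories and to have suitably separated private biases. It gives exact convergence without discounting and an explicit error bound with discounting. Its proof compares the forecasts 59 and 60 and follows one counter for each cell of the partition. It uses no regret theorem, no correlated equilibria, and no outside result. Theorem 3 recovers persistent fluctuations for the unmodified rule, provided that every agent can extrapolate a constant record.

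Section 2 describes the model and the claim, and Section 3 sets up the game. Section 4 contains the three theorems. Section 5 credits earlier work and Section 6 concludes.

## 2. The El Farol Problem

### 2.1. The Model

Let $K=\{0,\dots,100\}$ and let $y_t\in K$ be attendance in week $t$. The *record* available in that week is $h_t=(y_{t-d},\dots,y_{t-1})\in K^d$, with $h_1$ given. A *predictor* is a map $s:K^d\to K$. Each agent holds a set of predictors which, at every record, offers a forecast below 60 and a forecast of at least 60.

For a discount factor $\lambda\in(0,1)$, the *score* of $s$ after week $t$ is

$$W_t(s)=\sum_{\tau=1}^{t}\lambda^{t-\tau}\,|s(h_\tau)-y_\tau|,\qquad W_0(s)=0 .$$

In week $t$ each agent selects a predictor with the lowest $W_{t-1}$ and goes to the bar if and only if its forecast is below 60. I call this the *original rule*.¹ Ties may be broken in any way unless I say otherwise.

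Write $\sigma(y)=1$ for $y\ge60$ and $\sigma(y)=-1$ for $y\le59$, and put $\sigma_t=\sigma(y_t)$. A week with $\sigma_t=1$ is *crowded*.

### 2.2. The Claim

Let $\delta_m$ be the point mass at $m$, let $p_T=\frac1T\sum_{t=1}^T\delta_{y_t}$, and let $\|\cdot\|$ denote total variation distance. Zambrano asserts that the distance from $p_T$ to the set of equilibrium distributions of attendance tends to zero. From this he deduces a long-run median of 60, a mean within one of 60, and a variance bounded away from zero.

### 2.3. The Statistics

His own simulation gives reason for doubt. In a Nash equilibrium the agents decide independently, so the standard deviation of attendance is at most $\sqrt{100/4}=5$. The figure he reports for a run of 10,000 weeks is 12.8.

## 3. Game Theory

### 3.1. The Prediction Game

Each player $i$ announces a forecast $a_i\in K$, and attendance is $Y=\#\{i:a_i<60\}$. Zambrano describes the player's loss in two ways.

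- In the *total version*, used in the proofs of his Lemmas 1 and 2, the loss is $|a_i-Y|$ and the player takes $Y$ as given. A Nash equilibrium consists of independent random forecasts, each supported on minimizers of $k\mapsto E|k-Y|$. In a correlated equilibrium the forecasts may be dependent, and each $a_i$ minimizes $k\mapsto E(|k-Y|\mid a_i)$.
- In the *others version*, $Y$ is replaced in player $i$'s loss by the attendance $Y_{-i}$ of the other players. This is an ordinary finite game.

In both versions the equilibria are defined by closed conditions, so their attendance distributions form compact sets. My counterexamples cover both versions. Otherwise, a *Nash distribution* means the law of $Y$ in a Nash equilibrium of the total version, which is the version that matches the agents' scores.

One observation is used throughout. Let $F(k)=bk+\sum_j w_j|k-x_j|$, where $b$ is real, $w_j\ge0$, and $x_j\in K$. Then $F$ is convex and

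$$F(60)-F(59)=b-\sum_j w_j\,\sigma(x_j).\tag{1}$$

If (1) is positive, 59 is strictly better than every $k\ge60$. If it is negative, 60 is strictly better than every $k\le59$. If it is zero, both 59 and 60 minimize $F$ on $K$.

**LEMMA 1:** *(i) The Nash distributions are exactly the laws of sums $Y$ of 100 independent Bernoulli variables with $P(Y\ge60)=\frac12$. One of them is*

$$p^*=\tfrac12\delta_{59}+\tfrac12\delta_{60}.$$

*(ii) Neither $\delta_{50}$ nor $\frac12\delta_0+\frac12\delta_{100}$ is the attendance distribution of a Nash or correlated equilibrium in either version.*

*Proof:* See the Appendix.

The next lemma is not used later. It shows that Zambrano's Theorem 3, which identifies Nash with correlated equilibria, fails as well.

**LEMMA 2:** *The total version has no correlated equilibrium. The others version has one in which attendance has mean 75 and variance 375, which no Nash equilibrium can produce.*

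*Proof:* See the Appendix.

### 3.2. The Repeated Prediction Game

Partition the records into $M$ cells, and give each agent $i$ a menu $K_i$ with $\{59,60\}\subseteq K_i\subseteq K$. Say that the agents *hold tables* if each agent $i$ holds exactly the predictors that are constant on every cell and take values in $K_i$. The partition is common to all agents, but the menus may differ.

With one cell and full menus, the original rule is exponentially weighted fictitious play in the prediction game. With singleton cells and full menus, everybody holds every predictor.

For tables I also consider a *biased rule*. Agent $i$ has a fixed real number $b_i$ and in week $t$ minimizes

$$W_{t-1}(s)+b_i\sum_C s(C),$$

where $C$ ranges over the cells. The original rule is the case in which all $b_i$ are zero. I now also allow $\lambda=1$, and in that case the bias is just a nonzero starting score.

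Let $C_t$ be the cell containing $h_t$. Attach to each cell a *counter*, defined by

$$Z_0(C)=0,\qquad Z_t(C)=\lambda Z_{t-1}(C)+\sigma_t\,\mathbf 1\{C=C_t\}.$$

**LEMMA 3:** *Suppose that the agents hold tables and use the biased rule. In week $t$, agent $i$ goes if $Z_{t-1}(C_t)<b_i$ and stays home if $Z_{t-1}(C_t)>b_i$.*

*Proof:* The agent's objective is a sum over cells, and the entries of a table can be chosen separately. His forecast therefore minimizes, over $k\in K_i$,

$$F(k)=b_ik+\sum_{\tau<t:\;C_\tau=C_t}\lambda^{t-1-\tau}|k-y_\tau|.$$

By (1), $F(60)-F(59)=b_i-Z_{t-1}(C_t)$. Both 59 and 60 belong to $K_i$, so the conclusion follows. ■

## 4. When Learning Reaches Equilibrium and When It Does Not

**THEOREM 1:** *Let $\lambda\in(0,1)$ and let the agents use the original rule.*

*(a) Suppose that fifty agents hold the constant predictors $(59,100)$, that the other fifty hold $(60,0)$, and that ties go to the predictor listed first. Then $y_t=50$ for all $t$.*

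*(b) Suppose that the agents hold tables. Then $p_T\to\frac12\delta_0+\frac12\delta_{100}$ for every initial record and every way of breaking ties.*

*In neither case does $p_T$ approach the set of Nash or correlated equilibrium distributions of either version of the game.*

*Proof:* (a) In the first week the two groups forecast 59 and 60, so attendance is 50. As long as attendance has always been 50, these predictors err by 9 and 10 each week, while their alternatives err by 50. Hence nobody ever switches.

(b) Fix a cell. Its counter equals $\pm1$ just after the first visit, and between visits it shrinks without changing sign. Suppose that a later visit finds it at $z$, with $0<|z|\le1$. By Lemma 3, everybody goes if $z<0$ and nobody goes if $z>0$. The new counter $\lambda z+\sigma_t$ therefore has the opposite sign to $z$, and its absolute value is $1-\lambda|z|\in(0,1)$. By induction, attendance at this cell alternates between 0 and 100 from the second visit on. There are finitely many cells, so the limit is as stated.

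The last assertion follows from Lemma 1(ii) and compactness. ■

In case (b), half of the weeks are crowded in the long run, just as in equilibrium. The trouble is that all agents change sides together. With separated biases, only one agent need change sides.

**THEOREM 2:** *Let $\lambda\in(0,1]$. Suppose that the agents hold tables on $M$ cells and use the biased rule. Number them so that $b_1\ge\dots\ge b_{100}$, put $\beta=b_{60}$, and assume that*

$$b_{59}>\beta+2,\qquad b_{61}<\beta-2 .$$

*Then, for every initial record, every way of breaking ties, and every $T\ge1$,*

$$\|p_T-p^*\|\le 2M(|\beta|+1)\Big(1-\lambda+\frac1T\Big).$$

*In particular, if $\lambda=1$, then $p_T$ converges to the Nash distribution $p^*$.*

*Proof:* Let $z=Z_{t-1}(C_t)$ be the counter consulted in week $t$. By Lemma 3, agents $1,\dots,60$ go if $z<\beta$, and agents $60,\dots,100$ stay home if $z>\beta$. If $|z-\beta|\le2$, then agents $1,\dots,59$ go and agents $61,\dots,100$ stay home. Thus

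$$\sigma_t\,(z-\beta)\le0,\qquad\text{and}\qquad y_t\in\{59,60\}\ \text{ whenever }|z-\beta|\le2.\tag{2}$$

Put $A=M(|\beta|+1)\big(1+(1-\lambda)T\big)$.

*Crowded and uncrowded weeks balance.* By (2), a counter receives $+1$ only when it is at most $\beta$, and $-1$ only when it is at least $\beta$. By induction, every counter has absolute value at most $|\beta|+1$. The sum $S_t$ of all counters satisfies $S_t=\lambda S_{t-1}+\sigma_t$ and $S_0=0$. Hence

$$\Big|\sum_{t=1}^T\sigma_t\Big|=\Big|S_T+(1-\lambda)\sum_{t=1}^{T}S_{t-1}\Big|\le A.\tag{3}$$

*Attendance is seldom outside $\{59,60\}$.* Let

$$V_t=\sum_C\big(|Z_t(C)-\beta|-1\big)^+ .$$

For a given cell, write $u=Z_{t-1}(C)-\beta$, so that

$$Z_t(C)-\beta=\lambda u+\sigma_t\mathbf 1\{C=C_t\}-(1-\lambda)\beta .$$

The last term raises the cell's summand by at most $(1-\lambda)|\beta|$. Apart from that term, the summand of an unvisited cell does not increase. In the visited cell $\sigma_tu\le0$, so its summand passes from $(|u|-1)^+$ to $(\lambda|u|-2)^+$. This is never an increase, and it is a decrease of at least 1 when $|u|>2$. By (2),

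$$V_t\le V_{t-1}-\mathbf 1\{y_t\notin\{59,60\}\}+M(1-\lambda)|\beta| .$$

Since $V_0\le M|\beta|$ and $V_T\ge0$, at most $A$ of the first $T$ weeks have attendance outside $\{59,60\}$.

To finish, replace each such attendance by the nearer of 59 and 60. This moves $p_T$ by at most $A/T$ and changes no $\sigma_t$. By (3), the resulting distribution is within $A/(2T)$ of $p^*$. Hence $\|p_T-p^*\|\le 2A/T$. ■

The distribution $p^*$ has 60 as a median, mean 59.5, and standard deviation $\frac12$. Under the hypotheses of Theorem 2, Zambrano's three deductions therefore hold for the limit distribution when $\lambda=1$. The third also holds for the original rule under a much weaker assumption on the predictors.

**THEOREM 3:** *Let $\lambda\in(0,1)$ and let the agents use the original rule. Suppose that, for every $m\in K$, every agent holds a predictor with $s(m,\dots,m)=m$, such as "same as last week." Choose an integer $L$ with $101\lambda^L<1$. Then*

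$$\liminf_{T\to\infty}\operatorname{Var}(p_T)\ge\frac1{2(d+L+1)}.$$

*Proof:* Suppose that attendance equals $m$ for $d+L$ consecutive weeks. The record is then $(m,\dots,m)$ in the last $L$ of those weeks and in the following week. A predictor that forecasts $m$ at this record has score at most $100\lambda^L/(1-\lambda)$. Any other predictor has score at least $(1-\lambda^L)/(1-\lambda)$, which is larger.

So everybody forecasts $m$, and the next attendance is 100 if $m<60$ and 0 if $m\ge60$. In both cases it differs from $m$. Every block of $d+L+1$ weeks thus contains two different integer attendances. These contribute at least $\frac12$ to $\sum_t(y_t-\mu)^2$ for any real $\mu$. Summing over disjoint blocks gives the bound. ■

### 4.1. Remarks

First, the gap in the original argument can be located. The regrets in Section 4 of Zambrano (2004) are computed against the agents' beliefs, whereas the proposition he invokes from Hart and Mas-Colell (2000) concerns regrets against realized play. Beliefs and outcomes do have the same long-run average over all weeks. They need not have the same average over the weeks in which a given forecast is made. In Theorem 1(b) with one cell, an agent goes after the first week exactly when his beliefs favor an uncrowded bar, and he finds it full every time.

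Second, assigning predictors at random does not rescue the claim. Let each agent make $n$ independent uniform draws from the 101 constant predictors. With probability at least $1-200(100/101)^n$, everybody obtains both 59 and 60, and then Theorem 1(b) applies.

Third, none of the three departures from the original claim can simply be removed from Theorem 2.

- Without biases, Theorem 1(b) applies for every $\lambda<1$.
- Without tables, the example in Theorem 1(a) survives for every $\lambda\le1$. Add $b_ik$ to the score of the constant $k$, and give the first group positive biases and the second negative ones.
- An error term is needed when $\lambda<1$. If $\beta>1/(1-\lambda)$, no counter ever reaches $\beta$, and every week is crowded.

Fourth, Theorem 2 does not explain Arthur's particular simulation, whose agents have no biases and hold small, dissimilar sets of predictors. For $\lambda<1$ the bound is informative only when $(1-\lambda)M(|\beta|+1)$ is small.

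## 5. Related Literature

The prediction game is due to Zambrano (2004). So are the median argument reproved in Lemma 1(i) and the telescoping of exponential averages used in (3). I know of no other proof of his claim and of no published correction.

Both kinds of behavior in Theorem 1 have been seen in related models. Cohen and Restrepo (2023), using linear predictors and squared errors over a finite window, find fixed points away from the threshold and oscillations between an empty and a full bar. Challet, Marsili, and Ottino (2004) show that mean attendance depends on the ensemble from which predictors are drawn. Theorem 1 gives exact instances under the rule that Zambrano analyzes.

Whitehead (2008) shows that reinforcement learning sorts the population into those who attend and those who do not. A similar sorting underlies Theorem 2. The deduction of a frequency from a bounded counter is also familiar from online quantile tracking, as in Gibbs and Candès (2021).

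### 5.1. The Minority Game

The mechanism behind Theorem 2 comes from the minority game. Marsili and Challet (2001), the closest precedent, study agents whose scores consist of a common term plus an individual prior. They also show that identical, highly reactive agents fall into a cycle of period two. Alternation at repeated histories goes back to Savit, Manuca, and Riolo (1999).

Challet (2002) notes that very heterogeneous initial scores reduce fluctuations to their minimum. Challet et al. (2004) observe that discounting erases such initial differences, which is why the biases here are permanent. What Theorem 2 adds is a bound for a finite population and a finite horizon, under absolute-error scoring of attendance forecasts.

## 6. Conclusions

Selecting the most accurate predictor does not by itself lead attendance to an equilibrium distribution. Agents with too few predictors can remain wrong forever, and agents with complete tables and no biases move as a herd. With complete tables on a common partition and suitably separated biases, a short counting argument gives convergence to a Nash distribution, exactly without discounting and approximately with light discounting. I leave open which conditions on small, dissimilar sets of predictors put the median at 60 under the original rule.

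## Appendix

*Proof of Lemma 1:* (i) Apply (1) to $F(k)=E|k-Y|$, which gives

$$F(60)-F(59)=1-2P(Y\ge60).$$

If $P(Y\ge60)>\frac12$ in equilibrium, then every forecast used is at least 60, so $Y=0$, a contradiction. If $P(Y\ge60)<\frac12$, then every forecast used is at most 59, so $Y=100$, again a contradiction. Independence of the forecasts makes $Y$ a sum of independent Bernoulli variables.

Conversely, if such a sum has $P(Y\ge60)=\frac12$, then both 59 and 60 are optimal. Let each player forecast 59 with his Bernoulli probability and 60 otherwise. This is an equilibrium. For $p^*$, take 59 players who always go, 40 who never go, and one who tosses a fair coin.

(ii) By (i), a Nash distribution puts mass $\frac12$ on crowded weeks and has variance at most 25. The first property excludes $\delta_{50}$, and the second excludes $\frac12\delta_0+\frac12\delta_{100}$. Nash equilibria of the others version are correlated equilibria of that version, so only correlated equilibria remain to be considered.

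If $Y=50$ surely, some player makes a forecast $k\ge60$ with positive probability. Given that forecast, $Y=Y_{-i}=50$, so 50 is strictly better.

If $Y$ is equally likely to be 0 or 100, some player makes a forecast $k\le59$ with positive probability. Given that forecast, $Y=100$ and $Y_{-i}=99$, so 60 is strictly better. ■

*Proof of Lemma 2:* Suppose that the total version has a correlated equilibrium, and write $\sigma=\sigma(Y)$. By (1), $E(\sigma\mid a_i)\le0$ when $a_i\le59$, and $E(\sigma\mid a_i)\ge0$ when $a_i\ge60$. Taking expectations over these events and summing over players gives

$$E[Y\sigma]\le0\le E[(100-Y)\sigma].$$

Since $(Y-60)\sigma=|Y-60|$, it follows that

$$100\,E|Y-60|=40\,E[Y\sigma]-60\,E[(100-Y)\sigma]\le0 .$$

Hence $Y=60$ surely. But then $E[Y\sigma]=60>0$, a contradiction.

For the others version, recommend 59 to everybody with probability $\frac38$. With probability $\frac58$, recommend 59 to a uniformly chosen set of sixty players and 60 to the rest. A player told 60 knows that $Y_{-i}=60$. A player told 59 finds $Y_{-i}=59$ and $Y_{-i}=99$ equally likely, because $\frac58\cdot\frac35=\frac38$. Both recommendations are therefore optimal. Attendance has mean 75 and variance $40^2\cdot\frac38\cdot\frac58=375$, whereas independent decisions give a variance of at most 25. ■

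---

¹ Zambrano's accuracy index is $(1-\lambda)W_t$. He writes of maximizing it, but it measures error, so the most accurate predictor minimizes it. His Appendix also places the boundary between 60 and 61. I keep the boundary between 59 and 60, as his model specifies.
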